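# A Cubic Lower Bound for Economic Lot-Sizing with Bounded Inventory, Lost-Sales and Concave Storage Costs

Claude

*Autonomous unpublished manuscript*

We study the $T$-period lot-sizing problem with bounded inventory and lost-sales when storage costs are nondecreasing concave functions accessed by evaluation. We prove that every exact algorithm, deterministic or randomized, needs $\Omega(T^3)$ evaluations. This holds even when the setup cost, the storage capacity and the storage cost function are the same in all periods. The exponent is best possible for nonspeculative costs, which include these instances: for integer demands and capacities we give an $O(T^3\log T)$ algorithm. In contrast, $O(T^2)$ storage cost evaluations suffice when storage is unlimited or selling prices are nonincreasing.

Keywords: Economic lot-sizing; Lost-sales; Concave storage costs; Lower bounds

## 1. Introduction

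In the *economic lot-sizing problem with bounded inventory and lost-sales* (ELSP-BL), a firm with a limited warehouse decides how much to produce and how much demand to serve in each of $T$ periods. It minimizes the total cost of production, storage and unserved demand. The problem is called ELSP-L when the warehouse is unlimited, and ELSP-B when all demand must be served.

Hwang and Van den Heuvel (2009) solve the ELSP-BL with concave production costs and linear storage costs in $O(T^4)$ time. Their algorithm ranks demands by *relative profitability*, the selling price less the unit cost of storage. They propose concave storage costs as an extension and observe that the ranking would have to be generalized. The ELSP-B remains solvable in $O(T^2)$ time under such costs (Hwang and Van den Heuvel 2012), so one might hope for a quadratic algorithm with lost-sales as well.

We show that none exists. Any algorithm that accepts general concave storage costs must evaluate them $\Omega(T^3)$ times, however much other computation it performs. Our instances have one setup cost, one capacity and one storage cost function. Only demands and prices vary, and the prices increase over time.

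We then show that the bound is tight up to a logarithmic factor for nonspeculative costs, with arbitrary prices and time-varying capacities. We also show that it needs both a bounded warehouse and prices that are allowed to rise. Table 1 summarizes the results.

Table 1. Evaluations of concave storage costs

| Problem | Production costs | Evaluations |
|---|---|---|
| ELSP-B | Concave | $O(T^2)$ [a] |
| ELSP-L | Concave | $O(T^2)$ [b] |
| ELSP-BL, nonincreasing prices | Concave | $O(T^2)$ |
| ELSP-BL | Nonspeculative | $\Omega(T^3)$ and $O(T^3\log T)$ [b] |
| ELSP-BL | Fixed-charge or concave | $\Omega(T^3)$ |

[a] Hwang and Van den Heuvel (2012). [b] The upper bound also bounds the running time.

Section 2 reviews related work and Section 3 states the model. Section 4 proves the lower bound, and Section 5 gives the algorithm. Section 6 treats the quadratic cases, and Section 7 concludes.

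## 2. Literature Review

**Lot-Sizing without Lost-Sales.** The classical model is due to Wagner and Whitin (1958), and its treatment as a concave cost flow to Zangwill (1968). Love (1973) solved the ELSP-B with concave costs in $O(T^3)$ time, which Hwang and Van den Heuvel (2012) improved to $O(T^2)$. Ahmed et al. (2016) and Papadopoulos (2026) study broader concave cost models with the same access by evaluation that we use. Mehiri et al. (2026) explain many polynomial cases by a small set of candidate states that is known in advance. With lost-sales, the candidate inventory levels are subset sums of the demands, and the costs determine which of them matter.

**Lot-Sizing with Lost-Sales.** Loparic et al. (2001) and Aksen et al. (2003) solve the ELSP-L with fixed-charge production costs in $O(T^2)$ time. Liu and Tu (2008) treat bounded inventory under nonincreasing prices. The closest work is Hwang and Van den Heuvel (2009) and its journal version (Hwang et al. 2013). We know of no earlier superquadratic lower bound for the ELSP-BL with concave costs.

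**Techniques.** Hiding a small change in a function and averaging over its location is a standard lower bound method (see Yao 1977). The new ingredient is an instance with cubically many locations that matter. Our algorithm uses the lattice property of optimal solutions (Topkis 1978) and divide-and-conquer on noncrossing shortest paths (Fuchs et al. 1977). The count in Lemma 3 is similar in spirit to the quadratic bound on strongly separated set families (Leclerc and Zelevinsky 1998).

## 3. Problem Formulation and Optimality

For each period $t=1,\dots,T$ we use the following notation:

- $d_t$, $u_t$: demand and storage capacity, both nonnegative integers ($u_t=\infty$ in the ELSP-L);
- $b_t$: selling price, charged for each unit lost;
- $x_t$, $y_t$, $I_t$: production, lost-sales and final inventory;
- $z_t=d_t-y_t$: sales;
- $p_t(\cdot)$, $h_t(\cdot)$: production and storage costs, nondecreasing and concave, with $p_t(0)=h_t(0)=0$.

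We write $d_{s,t}=d_s+\dots+d_t$. The ELSP-BL is

$$\text{Min } Z=\sum_{t=1}^T\big(p_t(x_t)+b_ty_t+h_t(I_t)\big) \tag{1}$$

subject to $I_0=I_T=0$ and, for all $t$,

$$I_{t-1}+x_t+y_t=d_t+I_t,\qquad I_{t-1}+x_t\le u_t,\qquad 0\le y_t\le d_t,\qquad x_t,I_t\ge0. \tag{2}$$

An algorithm knows the demands, prices and capacities. It learns about a cost function by *evaluating* it at points of its choice. In running times, each evaluation and each arithmetic operation takes one unit.

Costs are *nonspeculative* if $p_t(x)=K_t+c_tx$ for $x>0$ and $h_t(I)+(c_t-c_{t+1})I$ is nondecreasing for each $t<T$. For linear $h_t$ this is the usual definition. It holds whenever the unit costs $c_t$ are equal. A schedule is *zero-inventory-ordering* (ZIO) if $I_{t-1}x_t=0$ for all $t$.

Under concave storage costs, the profitability of a demand depends on the stock.

**Example 1.** Let $T=2$, $d=(1,2)$, $b=(2,4)$, $u_2=3$ and $h_1(I)=\min\{3I,3\}$. Production is free in period 1 and prohibitively expensive in period 2. If $u_1=1$, it is optimal to serve $d_1$ and lose $d_2$. If $u_1=2$, it is optimal to lose $d_1$ and serve $d_2$.

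The constraints describe a bounded network flow polyhedron and the objective is concave. This gives the following standard fact.

**Property 1.** An optimal schedule exists. Every optimal schedule is a convex combination of optimal extreme points, and all extreme points are integral.

The next property is known for linear storage costs (Liu and Tu 2008).

**Property 2.** Under nonspeculative costs, some optimal schedule is ZIO.

Proof. Appendix A.

## 4. Lot-Sizing with Bounded Inventory and Lost-Sales: Lower Bound

**Theorem 1.** Let $T\ge12$ and $n=\lfloor T/4\rfloor-1$. Consider the instances with a constant setup cost $K$, zero unit production costs, a constant capacity $u$, increasing prices and a common storage cost function $h$. Any algorithm that returns an optimal schedule with probability at least $2/3$ on each such instance makes at least $n^3/4$ evaluations of $h$ in the worst case.

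We construct an instance with more than $n^2$ optimal schedules, whose inventories differ from one another in each of $n$ periods. Lowering $h$ at any one of these inventory levels breaks the tie.

The ties come from one inequality. Let $Q$ be the piecewise linear function that agrees with $X^2$ at the multiples of $n$. Its slope on $[(j-1)n,jn]$ is $(2j-1)n$. For an integer $X$ with residue $\rho\in\{0,\dots,n-1\}$ modulo $n$, put

$$\varphi(X)=Q(X)-X^2=\rho(n-\rho).$$

**Lemma 1.** For all integers $X$ and $Y$ we have $\varphi(X)+\varphi(Y)\ge\varphi(X-Y)$. Equality holds if $n$ divides $Y$.

Proof. Appendix A.

### 4.1 The Instances

We may assume $T=4n+4$, since periods with zero demand can be appended. Let $D=6n^2$ and $M=22n^5$. Table 2 lists the periods in order. Within each of the groups A, B and C, the index $j$ runs from 1 to $n$. The *spacers* move the inventory from one part of the domain of $h$ to another.

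Table 2. Demands and price adjustments

| Periods | Number | Demand $d_t$ | Adjustment $a_t$ |
|---|---|---|---|
| Spacer | $1$ | $D$ | $M$ |
| Group A | $n$ | $n$ | $(2j-1)n^2$ |
| Spacers | $n+1$ | $D$ | $M$ |
| Group B | $n$ | $1$ | $(n+1-2j)n$ |
| Spacers | $2$ | $D$ | $M$ |
| Group C | $n$ | $n$ | $-(2j-1)n^2$ |

The capacity is $u=(n+4)D+n^2$. Total demand is $u+E$, where $E=n^2+n$.

*Storage cost.* For $0\le k\le n+4$ let $\sigma_k=2M(n+5-k)$. Let $\gamma_1=n$, let $\gamma_k=1$ for $3\le k\le n+2$, and let $\gamma_k=0$ otherwise. Write each integer $v\in[0,u)$ as $v=kD+w$ with $-D/2\le w<D/2$. Define $h(0)=0$ and

$$h(v+1)-h(v)=\sigma_k-\gamma_k(2w+1).$$

Extend $h$ linearly between integers and beyond $u$. Since $|\gamma_k(2w+1)|<6n^3<M$, the increments are positive and nonincreasing. So $h$ is increasing and concave. At integer points of $[0,u]$ with $|w|\le D/2$,

$$h(kD+w)=h(kD)+\sigma_kw-\gamma_kw^2. \tag{3}$$

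*Prices and setup cost.* Let $k_t$ be the number of spacers after period $t$. Put

$$b'_t=a_t+\sum_{i<t}\sigma_{k_i},\qquad L=1+Th(u)+\sum_tb'_td_t,\qquad b_t=L+b'_t,\qquad K=(E+1)L.$$

We have $b'_1=M$ and $b'_{t+1}-b'_t\ge2M-M-2n^3>0$. Thus all $b'_t$ are positive and the prices increase.

*Perturbations.* For integers $3\le k\le n+2$ and $0\le\xi\le n^2$, obtain $h^{k,\xi}$ by lowering the value of $h$ at $kD+\xi$ by 1 and interpolating again. The two increments next to this point differed by 2 and are now equal. Hence $h^{k,\xi}$ is increasing and concave. There are $n(n^2+1)$ perturbations, and all other data stay the same.

### 4.2 Optimal Schedules

**Lemma 2.** With storage cost $h^{k,\xi}$, every optimal schedule has $I_{n+1}=(n+3)D+\xi$.

Proof. By Property 1 it suffices to consider integral schedules.

*There is one full lot.* A schedule costs $K$ per setup, plus $L$ per unit lost, plus a remainder in $[0,L)$. Producing $u$ units in period 1 and nothing afterwards loses $E$ units, so it costs less than $2K$. Every other production plan costs at least $2K$:

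- Two setups already cost $2K$.
- With no setup, $u+E\ge2(E+1)$ units are lost.
- With a single lot that is smaller than $u$, or made after period 1, at least $E+1$ units are lost.

So $x_1=u$ is the only production, and $I_t=\sum_{i>t}z_i$.

Let $w_t=I_t-k_tD$. This is the amount sold in groups A, B and C after period $t$, less the amount lost in spacers after $t$. Therefore $-E\le w_t\le2n^2+n$, and so $|w_t|<3n^2=D/2$. We may thus apply (3). The terms in $\sigma$ cancel against the prices, because

$$\sum_tz_t\sum_{i<t}\sigma_{k_i}=\sum_i\sigma_{k_i}I_i.$$

Under $h$, the cost is therefore

$$Z=Z_0+M\sum_{t\text{ spacer}}y_t-\sum_{t\in\mathrm A\cup\mathrm B\cup\mathrm C}a_tz_t-\sum_t\gamma_{k_t}w_t^2, \tag{4}$$

where $Z_0$ does not depend on the schedule. Each of the values $1,3,4,\dots,n+2$ is taken by $k_t$ exactly once. In particular, the perturbation lowers (4) by at most 1.

*All spacers are served.* The last two sums in (4) are at most $3n^5$ and $2n(3n^2)^2=18n^5$, respectively. A schedule that loses a unit in a spacer therefore costs at least $Z_0+n^5-1$. The schedules considered next do better.

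*The ties.* Suppose that all spacers are served, so that the three groups sell $n^2$ units together. Let $X$ be the amount sold in B and C, and $Y$ the amount sold in C. The possible pairs are those with $0\le Y\le X\le n^2$ and $X-Y\le n$. The last sum in (4) equals $nX^2+nY^2$.

Given $X$ and $Y$, each group is best served in decreasing order of $a_t$. The resulting values of $\sum a_tz_t$ in A, B and C are

$$n\big(n^4-Q(X)\big),\qquad n\,\varphi(X-Y),\qquad -n\,Q(Y).$$

Here we used $\sum_{j\le i}(n+1-2j)=i(n-i)=\varphi(i)$ for $0\le i\le n$. The least cost under $h$ for the pair $(X,Y)$ is thus

$$Z_0-n^5+n\big(\varphi(X)+\varphi(Y)-\varphi(X-Y)\big).$$

By Lemma 1 this is at least $Z_0-n^5$. For **every** $X\in\{0,\dots,n^2\}$, equality holds at $Y=n\lfloor X/n\rfloor$.

The perturbation subtracts 1 exactly when $X=\xi$. So every optimal schedule has $X=\xi$. Finally, $I_{n+1}=(n+3)D+X$. □

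As $X$ grows, the tied schedules serve the small demands of group B one by one, and then give them all up for one large demand of group C. This happens $n$ times, so no fixed ranking of the demands describes them.

### 4.3 Proof of Theorem 1

Suppose that the algorithm always makes at most $q$ evaluations. Fix its random choices and run it on $h$. An evaluation at $v$ is affected only by perturbations at $\lfloor v\rfloor$ and $\lceil v\rceil$. Hence, on all but at most $2q$ perturbations, the algorithm sees the same values and returns the same schedule.

By Lemma 2, that schedule can be optimal for only one value of $\xi$, and so for at most $n$ perturbations. The algorithm is therefore correct on at most $2q+n$ perturbations. Averaging over its random choices gives

$$2q+n\ge\tfrac23\,n(n^2+1).$$

Since $n\ge2$, we obtain $q\ge n^3/3-n/6\ge n^3/4$. □

All numbers in these instances are bounded by a polynomial in $T$, and $u=O(T^3)$. On them, no algorithm saves more than a constant factor over tabulating $h$ at $0,1,\dots,u$.

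## 5. Lot-Sizing with Bounded Inventory and Lost-Sales: Nonspeculative Costs

**Theorem 2.** A cheapest ZIO schedule can be found in $O(T^3\log T)$ time. In particular, the ELSP-BL with nonspeculative costs and concave storage costs can be solved in this time.

The instances of Theorem 1 are nonspeculative, so the two bounds differ only by a logarithmic factor on this class. Sections 5.1–5.3 solve a shortest path problem that describes the stock between two productions. Section 5.4 applies it to lot-sizing.

### 5.1 Stock Networks and Relative Profitability

A *stock network* has layers $0,\dots,N-1$ and is defined as follows.

- The nodes of layer $i$ are the integer levels $0,\dots,U_i$. The top one is the *warehouse node* $\omega_i$.
- Node $v$ of layer $i$ costs $f_i(v)$, where $f_i$ is concave. The cost of a path is the sum of its node costs.
- Step $i$ leads from layer $i-1$ to layer $i$ and changes the level by an integer in $[l_i,r_i]$. The bounds are integers, and either all $l_i$ or all $r_i$ are zero.

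Reversing the order of the layers gives another stock network. When $l_i<r_i$, step $i$ of a path is called *low* if the change is $l_i$, *high* if it is $r_i$, and *free* otherwise.

To break ties we add $\varepsilon v$ to every $f_i(v)$, for a sufficiently small $\varepsilon>0$. This is implemented by storing costs as pairs and comparing them lexicographically.

**Property 3.**

(a) The shortest path between two nodes, if one exists, is unique.

(b) If two shortest paths start at the same node and end in the same layer, then the one that ends at least as high is nowhere lower.

(c) A shortest path has a warehouse node between any two free steps.

Proof. Appendix A.

Let $m_i(v)=f_i(v+1)-f_i(v)$, which is nonincreasing in $v$. The next property generalizes relative profitability by measuring marginal costs along the path itself.

**Property 4.** Let $v_s,\dots,v_i$ be a shortest path with $v_k<U_k$ for $s<k\le i$, and let $\mu_k=\sum_{j=k}^im_j(v_j)$. Then $\mu_k>\mu_{k'}$ for every low step $k$ and every high step $k'$ of the path.

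Proof. Appendix A.

For any path that contains a warehouse node, consider the steps after the last such node. Let $\lambda^-$ be the largest $\mu_k$ over the high steps, and $\lambda^+$ the smallest over the low steps. The defaults are $-\infty$ and $+\infty$. We call $(\lambda^-,\lambda^+)$ the *interval* of the path. By Property 4, the interval of a shortest path is nonempty.

### 5.2 Sweeps

A *sweep* starts at a warehouse node, its *root*. It is given some warehouse nodes, called *seeds*, together with their shortest paths from the root. The root is always a seed.

For each layer, the sweep builds a list of paths from the root, in strictly increasing order of final level. Each entry stores its cost, its interval and a pointer to its parent. The first list holds only the root. The list for layer $i$ is obtained from the previous one as follows.

Step 1. Replace each entry by two children, which extend it by a low step and a high step, in that order. Intersect their intervals with $(-\infty,0)$ and $(0,\infty)$, respectively. If $l_i=r_i$, create one child with the same interval. Discard every child whose interval is empty or whose level is outside $[0,U_i-1]$.

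Step 2. While two neighboring children are not in strictly increasing order of level, discard the one with the costlier parent. In case of a tie, discard either.

Step 3. For each remaining child, with level $v$, add $m_i(v)$ to both ends of its interval.

Step 4. If $\omega_i$ is a seed, append its path with interval $(-\infty,\infty)$.

With a stack for Step 2, the work is linear in the length of the list.

We also run several sweeps together in the same direction. They may have different roots and may discard additional entries. We call them *stacked* if, in some fixed order of the sweeps, their concatenated lists are nondecreasing in level in every layer.

**Lemma 3.**

(a) Suppose that the last warehouse node of a shortest path from the root is a seed, and that no free step follows it. Then Steps 1–4 generate this path and do not discard it.

(b) Stacked sweeps with at most $N$ seeds in total have $O(N^2)$ entries in each layer.

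Proof. (a) The path begins with the stored path of the seed, and each of its prefixes is a shortest path. Step 1 keeps these prefixes by Property 4.

In Step 2, let the parents have levels $v<v'$ and their children levels $w\ge w'$. Both $w'-v$ and $w-v'$ lie between $w'-v'$ and $w-v$. So either parent can reach the node of either child. The discarded child is therefore not the unique shortest path to its node.

(b) Call a set of entries of the concatenated list *linked* if $\lambda^-(P)<\lambda^+(P')$ whenever $P$ precedes $P'$ in the set. Let $\kappa$ be the largest size of a linked set. We claim that Steps 1–3 raise $\kappa$ by at most 1.

Take a linked set $S$ of surviving children. Step 3 added at least as much to an earlier entry as to a later one, because $m_i$ is nonincreasing. So $S$ was already linked before Step 3. Parents appear in the same order as their children, and their intervals contain those of their children. Hence the parents of $S$ form a linked set.

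Suppose that two parents $P$ and $P'$, in this order, both have two children in $S$. Before Step 3, the high child of $P$ has $\lambda^-\ge0$ and the low child of $P'$ has $\lambda^+\le0$. This is impossible in a linked set. So at most one parent has two children in $S$, which proves the claim.

Each seed also raises $\kappa$ by at most 1, so $\kappa\le2N$ throughout. An entry keeps two children only if its interval contains 0, and all such entries form a linked set. Apart from seeds, the list therefore grows by at most $2N$ entries per layer. □

### 5.3 Paths to All Warehouse Nodes

**Lemma 4.** In a stock network with $N$ layers, the shortest paths from $\omega_0$ to all reachable warehouse nodes can be found in $O(N^3\log N)$ time.

Proof. The levels reachable from $\omega_0$ form an interval in each layer. Delete the layers where this interval is empty, and lower each remaining $U_i$ to the highest reachable level. This changes no path from $\omega_0$, and it makes every warehouse node reachable.

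Let $P_j$ be the shortest path to $\omega_j$. By Property 3(b),

$$P_j\text{ is nowhere higher than }P_i\text{ in layers }0,\dots,i,\quad\text{for } i<j. \tag{5}$$

Let $k=\lceil\log_2N\rceil$. We perform rounds for $g=2^{k-1},2^{k-2},\dots,1$. At the start of a round, $P_i$ is known for all multiples $i$ of $2g$. The *targets* of the round are the odd multiples $j$ of $g$. A round has four parts.

1. Sweep forward from $\omega_0$. The seeds are all warehouse nodes on the paths already known.
2. For each target $j$, apply the algorithm recursively to the $g$ layers $j,j-1,\dots,j-g+1$, starting from $\omega_j$.
3. For each target $j$, sweep backward from $\omega_j$ to layer 0. The seeds are the warehouse nodes reached in part 2. Discard entries above $P_{j-g}$ or below $P_{j+g}$, wherever those paths are defined.
4. For each backward entry in each layer $i\ge1$, find the cheapest forward entry in layer $i-1$ that can reach it in one step. For each target, keep the cheapest path obtained by joining such a pair.

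*Correctness.* Let $\omega_s$ be the last warehouse node of $P_j$ with $s\le j-g$, and let $\omega_e$ be the next one. Then $j-g<e\le j$, so $\omega_e$ is a seed of the backward sweep for $j$. By (5), the path $P_{j-g}$ also passes through $\omega_s$, so $\omega_s$ is a seed of the forward sweep.

By Property 3(c), there is at most one free step between $\omega_s$ and $\omega_e$. Cut $P_j$ at this step, or at any step between them if none is free. By (5), no piece of $P_j$ is removed by the extra rule in part 3. Lemma 3(a) shows that both pieces appear in their lists. Hence part 4 finds $P_j$.

*Running time.* By (5), the backward sweeps are stacked in decreasing order of $j$. Their seeds lie in disjoint ranges of layers, so they number at most $N$. By Lemma 3(b), parts 1 and 3 take $O(N^3)$ time per round. Part 4 is a sliding-window minimum on two sorted lists in each layer, and also takes $O(N^3)$ time.

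Let $\tau(k)$ bound the time for at most $2^k$ layers. Then

$$\tau(k)\le\sum_{r=1}^k2^{r-1}\tau(k-r)+O(k8^k).$$

Since $\sum_{r\ge1}2^{r-1}8^{-r}=1/6$, we obtain $\tau(k)=O(k8^k)$. □

### 5.4 Proof of Theorem 2

Drop the constant $\sum b_td_t$, so that period $t$ costs $p_t(x_t)-b_tz_t+h_t(I_t)$. Let $F(s)$ be the least cost of a ZIO schedule for periods $s,\dots,T$ with $I_{s-1}=0$. Then $F(T+1)=0$ and $F(s)\le F(s+1)$.

A lot made in period $s$ and exhausted before period $e$ is described by the available stocks $v_s\ge\dots\ge v_e=0$. They satisfy $v_t\le u_t$ and $v_t-v_{t+1}\le d_t$ for $s\le t<e$. The lot costs

$$p_s(v_s)-b_sv_s+\sum_{t=s+1}^{e-1}f_t(v_t),\qquad f_t(v)=h_{t-1}(v)+(b_{t-1}-b_t)v,$$

where we put $h_0=0$ and $b_0=0$. Let $\Gamma(s,e)$ be the minimum of this cost. As in Property 1, it is attained at integer stocks. We have

$$F(s)=\min_{s<e\le T+1}\{\Gamma(s,e)+F(e)\}.$$

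We evaluate this recursion by halving, starting with the block $[1,T+1]$. Split a block $[t_0,t_2]$ at its midpoint $t_1$. First process the later half. Next compute

$$\min_{t_1<e\le t_2}\{\Gamma(s,e)+F(e)\}\qquad\text{for all }s\in[t_0,t_1]. \tag{6}$$

Finally process the earlier half. Every pair $s<e$ is covered once, at a time when $F(e)$ is final. It suffices to compute (6) in $O(N^3\log N)$ time for a block of length $N$.

Form the stock network with layers $t_2,t_2-1,\dots,t_0$ and node costs $f_t$. The step into layer $t$ raises the level by an amount in $[0,d_t]$. Set $U_{t_2}=0$ and $U_t=\min\{u_t,U_{t+1}+d_t\}$, so that every warehouse node is reachable. Give the root the cost $F(t_2)$, and redefine

$$f_t(0)=F(t)-F(t+1)\le0\qquad(t_1<t<t_2).$$

Lowering a concave function at an endpoint keeps it concave.

Consider a path to a layer $s\le t_1$. Let $e>t_1$ be the smallest layer index at which its level is zero. Its costs in layers $t_2,\dots,e$ sum to $F(e)$. Since $F$ is nondecreasing, (6) equals the least cost of a path to layer $s$ when the last node cost is replaced by $p_s(v)-b_sv$.

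Apply Lemma 4, and then sweep once with every warehouse node as a seed. Among the minimizing paths for a given $s$, take one with the lowest final level. It is a shortest path to its final node.

This path has no free step after its last warehouse node. Otherwise, all levels from that step onward could be shifted by either $+1$ or $-1$. By concavity both shifted paths would be minimizing, contrary to our choice. By Lemma 3(a), the path is therefore in the list for layer $s$. Scanning all lists takes $O(N^3)$ time.

This computes (6) within the required time. The second statement of the theorem follows from Property 2. □

## 6. Cases with Quadratically Many Evaluations

In this section the production costs are arbitrary concave functions.

### 6.1 Lot-Sizing with Lost-Sales

Without storage bounds, every extreme point is ZIO, because production can be shifted in both directions between two lots joined by positive stock.

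For $t=T+1,\dots,1$ we build a sorted list $S_t$ of points $(v,c)$. Each represents a ZIO schedule for periods $t,\dots,T$ with $I_{t-1}=v$ and cost $c$. The invariant is that, for every concave $\psi$, the minimum of $\psi(v)+c$ over all such schedules is attained in $S_t$.

Start with $S_{T+1}=\{(0,0)\}$. Given $S_{t+1}$, form the points

$$\big(v+z,\ c+h_t(v)+b_t(d_t-z)\big),\qquad(v,c)\in S_{t+1},\ z\in\{0,d_t\},$$

and keep the vertices of their lower convex hull. Then replace the cost of the vertex at level 0 by the least value of $p_t(v)+c$ over these vertices. The result is $S_t$.

To check the invariant, first fix the sale $z$. The function $\psi(v+z)+h_t(v)$ is concave in $v$, so $S_{t+1}$ suffices. Concavity in $z$ then allows $z\in\{0,d_t\}$, and a concave objective is minimized at a hull vertex. The same argument with $\psi=p_t$ covers production in period $t$.

The hull is the sum of a polygon and a segment. So $|S_t|\le|S_{t+1}|+1$, and $S_t$ is found in linear time. The ELSP-L with concave storage costs is therefore solved in $O(T^2)$ time.

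### 6.2 ELSP-BL with Nonincreasing Selling Prices

The structure found by Hwang and Van den Heuvel (2009) for this case carries over to concave storage costs.

**Property 5.** If $b_1\ge\dots\ge b_T$, there is an optimal schedule in which each $I_t$ equals $0$, $u_s-d_{s,t}$, $d_{t+1,e}$ or $d_{t+1,e-1}+u_e$ for some $s\le t<e$.

Proof. Appendix A.

It thus suffices to evaluate each $h_t$ at $O(T)$ points that are known in advance.

## 7. Conclusion

Extending the ELSP-BL to general concave storage costs requires $\Omega(T^3)$ evaluations, even with stationary costs and capacity. Under nonspeculative costs, $O(T^3\log T)$ time suffices. The number of storage cost evaluations falls to $O(T^2)$ if lost-sales, storage bounds or price increases are removed.

The lower bound concerns functions accessed by evaluation. It does not apply to linear storage costs or to other families given by a few parameters. We have not removed the logarithmic gap, and we do not prove a matching upper bound for speculative production costs.

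## Appendix A. Proofs

**Proof of Property 2.** Take an integral optimal schedule with the least $\sum I_t$. Suppose that $I_{t-1}>0$ and $x_t>0$, and let $s$ be the last production period before $t$. Then $I_s\ge\dots\ge I_{t-1}\ge1$.

Move one unit of production from $s$ to $t$. This lowers $I_s,\dots,I_{t-1}$ by 1 and leaves $I_{t-1}+x_t$ unchanged, so it is feasible. The cost changes by at most

$$\sum_{i=s}^{t-1}\big(c_{i+1}-c_i-h_i(I_i)+h_i(I_i-1)\big)\le0.$$

This contradicts the choice of schedule. □

**Proof of Lemma 1.** The function $\varphi$ is even and has period $n$. By symmetry we may assume that the two residues satisfy $\rho\ge\rho'$. Then

$$\varphi(\rho)+\varphi(\rho')-\varphi(\rho-\rho')=2\rho'(n-\rho)\ge0.$$

If either residue is zero, then $\rho'=0$ and equality holds. □

**Proof of Property 3.** The pointwise minimum and maximum of two paths over the same layers are again paths, and they have the same total cost as the original pair.

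(a) For the unperturbed costs, the shortest paths between two nodes are thus closed under pointwise minimum. The lowest of them is the only shortest path after perturbation.

(b) The maximum has the endpoints of the path that ends higher, and the minimum has those of the other. Both must be shortest. By (a), they coincide with the original paths.

(c) Suppose that no warehouse node lies between two free steps. Shift all levels between them by $+1$, and also by $-1$. Both results respect the step bounds and the upper bounds. They are monotone with unchanged endpoints, so their levels are nonnegative. By concavity one of them costs no more than the original, contradicting (a). □

**Proof of Property 4.** Raise the change in step $k$ by 1 and lower the change in step $k'$ by 1. As in the previous proof, this gives a path with the same endpoints. The levels between the two steps rise by 1 if $k<k'$ and fall by 1 otherwise.

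Concavity gives $f_j(v\pm1)\le f_j(v)\pm m_j(v)$. In both cases, the cost therefore changes by at most $\mu_k-\mu_{k'}$. By Property 3(a), the change is positive. □

**Proof of Property 5.** Take an optimal schedule with the least $\sum I_t$. By Property 1 it can be chosen to be an extreme point.

Suppose that $I_t>0$ and $y_t>0$. Moving one unit of sales to $t$ from the next period with positive sales is feasible. It lowers inventory and does not raise the cost, a contradiction. Hence $I_ty_t=0$ for all $t$.

Write $J_t=I_{t-1}+x_t$, and fix a period with $I_t>0$. In the sequence $I_0,J_1,I_1,\dots,J_T,I_T$, take the nearest term on each side of $I_t$ that is either zero or a stock $J_i=u_i$. Between these two terms there is at most one positive production or partial sale. Indeed, two of them would allow a shift in both directions, which is impossible at an extreme point. So one side of $I_t$ has neither.

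If this is the left side, the bounding term is $J_s=u_s$, since the stock cannot rise from zero without production. All demands in $s,\dots,t$ are served, so $I_t=u_s-d_{s,t}$.

If it is the right side, the bounding term is $J_e=u_e$ or $I_e=0$, and all demands in $t+1,\dots,e-1$ are served. In the first case, $I_t=d_{t+1,e-1}+u_e$. In the second, the sale in period $e$ is positive and not partial, so $I_t=d_{t+1,e}$. □
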